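\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\h{{\bf h}}
\def\g{{\bf g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bounding Hopfield ground state energies without comparison theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We give short proofs of Stojnic's three bounds on the ground state energies of the positive and negative Gaussian Hopfield forms, in expectation and in probability. Two of the bounds follow from one telescoping sum. The spins are released one at a time, and each release changes the expected optimum by the mean absolute value of an odd Lipschitz function. The third bound, which involves the Sherrington--Kirkpatrick constant, is reduced to the inequality $E(g\,{\bf 1}_{\{g\geq c\}})\geq 0$ for a single standard normal $g$. We invoke neither Slepian's nor Gordon's theorem, and we use no smooth approximation of a maximum or minimum.

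\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield models; ground-state energy; Gaussian concentration}.

\section{Introduction}

The Hopfield model \cite{Hop} stores $m=\alpha n$ patterns as the rows of an $m\times n$ matrix $H$. Up to a term that does not depend on the spins, its Hamiltonian is
\[
\mathcal H(H,\x)=\|H\x\|_2^2,\qquad \x\in Q=\{-1/\sqrt n,\,1/\sqrt n\}^n .
\]
Let $Z(\beta,H)=\sum_{\x\in Q}e^{\beta\mathcal H(H,\x)}$ be the partition function. As $\beta\to+\infty$ and $\beta\to-\infty$, the free energy $(\beta n)^{-1}\log Z(\beta,H)$ tends to the ground state energies $\xi_p^2/n$ and $\xi_n^2/n$, where
\[
\xi_p=\max_{\x\in Q}\|H\x\|_2,\qquad \xi_n=\min_{\x\in Q}\|H\x\|_2 .
\]
Following Stojnic \cite{Sto13}, we call these two problems the positive and the negative Hopfield form. The entries of $H$ are i.i.d.\ standard normals throughout.

For an $n\times n$ matrix $B$ with i.i.d.\ standard normal entries, put
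\[
s_n=E\max_{\x\in Q}\frac{\x^TB\x}{\sqrt2},\qquad \xi_{SK}=\lim_{n\to\infty}\frac{s_n}{\sqrt n}\approx0.763 .
\]
This is the ground state energy of the Sherrington--Kirkpatrick (SK) model. The existence and value of the limit \cite{GT,Tal} serve here only to name the constant. The main result of \cite{Sto13}, contained in its Lemmas 3, 6 and 9, consists of the bounds
\begin{align}
\frac{E\xi_p}{\sqrt n}&\leq\sqrt\alpha+\sqrt{\frac2\pi},\label{eq:A}\\
\liminf_{n\to\infty}\frac{E\xi_p}{\sqrt n}&\geq\sqrt\alpha+\xi_{SK},\label{eq:B}\\
\frac{E\xi_n}{\sqrt n}&\geq\sqrt\alpha-\frac1{4\sqrt{mn}}-\sqrt{\frac2\pi},\label{eq:C}
\end{align}
and their counterparts that hold with probability tending to one. In (\ref{eq:B}), $\alpha>0$ is fixed. The source writes $\lim$ there without addressing convergence.

The proof in \cite{Sto13} uses the comparison theorems of Slepian \cite{Sle} and Gordon \cite{Gor}, each once for means and once for probabilities. The bounds (\ref{eq:A}) and (\ref{eq:C}) are instances of the Chevet--Gordon inequalities \cite{Che,Gor}, and both can also be obtained from a single comparison \cite{Kha,Sto16}. On all these routes the work lies in the comparison. Its usual proof interpolates between two processes, integrates by parts, and checks the signs of the second derivatives of a maximum or min-max. Those derivatives require smoothing or distributions; see \cite{Kah,Cha} and the account in \cite{GS}. The limiting free energy for $\beta>0$ has recently been identified by much heavier methods \cite{Ali}.

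We obtain (\ref{eq:A}) and (\ref{eq:C}) with no second process to compare against. Their input is a classical concentration inequality for one Lipschitz function, whose short proof we include. The same inequality gives all the probabilistic statements. For (\ref{eq:B}) we keep the auxiliary process of \cite{Sto13} and replace Slepian's lemma by a one-dimensional observation.

Section \ref{sec:pos} treats the positive form and Section \ref{sec:neg} the negative form. Section \ref{sec:conc} comments on the scope of the arguments.

\section{Positive Hopfield form}
\label{sec:pos}

Below, $g$ is a standard normal variable, $\g$ is a standard normal vector, and $\mu_m=E\|\g\|_2$ for $\g\in\mathbb R^m$. For each bound we treat the mean first and the probability afterwards.

\subsection{Upper-bounding the positive form}

We begin with Gaussian concentration in its convex form. The Brownian argument goes back to Cirel'son, Ibragimov and Sudakov \cite{CIS}; see also Maurey's proof in \cite{Pis}.

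\begin{theorem}[classical]\label{thm:conc}
If $f:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz and $\psi:\mathbb R\to[0,\infty)$ is convex, then
\[
E\psi\big(f(\g)-Ef(\g)\big)\leq E\psi(g).
\]
\end{theorem}

\begin{proof}
Let $W$ and $W'$ be independent Brownian motions in $\mathbb R^d$ and $\mathbb R$. For $t<1$ the function $u(t,\z)=Ef(\z+\sqrt{1-t}\,\g)$ is smooth, solves $\partial_tu+\frac12\Delta u=0$, and has $\|\nabla u\|_2\leq1$. Put $v_t=\nabla u(t,W_t)$ and
\[
X=\int_0^1v_t^T\,dW_t,\qquad Y=\int_0^1\sqrt{1-\|v_t\|_2^2}\;dW'_t .
\]
It\^o's formula gives $X=f(W_1)-Ef(\g)$. The two running integrals add up to a continuous martingale with quadratic variation $t$, so $X+Y$ is standard normal by L\'evy's characterization. Since $E(Y\mid W)=0$, Jensen's inequality gives $E\psi(X)\leq E\psi(X+Y)$.
\end{proof}

We record three special cases. The choice $\psi(s)=|s|$ gives
\begin{equation}
E|\phi(\g)|\leq\sqrt{2/\pi}\qquad\text{for every odd $1$-Lipschitz }\phi,\label{eq:odd}
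\end{equation}
because $\phi(\g)$ has mean zero. The choice $\psi(s)=s^2$, applied to the norm, gives
\begin{equation}
m-1\leq\mu_m^2\leq m.\label{eq:mu}
\end{equation}
Finally, $Q$ consists of unit vectors, so $\xi_p$ and $\xi_n$ are $1$-Lipschitz functions of $H$ in the Frobenius norm. For either of them and any $t>0$, Markov's inequality with $\psi(s)=e^{\pm ts}$ gives
\begin{equation}
P(\xi\geq E\xi+t)\leq e^{-t^2/2},\qquad P(\xi\leq E\xi-t)\leq e^{-t^2/2}.\label{eq:tail}
\end{equation}

The next lemma contains the main idea. We freeze all spins at $+1$ and then release them one by one.

\begin{lemma}\label{lem:release}
For all $m$ and $n$, $\;E\xi_p\leq\mu_m+\sqrt{2n/\pi}$.
\end{lemma}

\begin{proof}
Let $\h_1,\dots,\h_n$ be the columns of $H$. For $0\leq k\leq n$ set
\begin{equation}
F_k=\max_{\sigma_1,\dots,\sigma_k\in\{-1,1\}}\Big\|\sum_{i\leq k}\sigma_i\h_i+\sum_{i>k}\h_i\Big\|_2 .\label{eq:F}
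\end{equation}
Then $EF_0=\sqrt n\,\mu_m$ and $F_n=\sqrt n\,\xi_p$.

Fix $k\geq1$, condition on all columns except $\h_k$, and write $F_{k-1}=f(\h_k)$. The function $f$ is $1$-Lipschitz, being a maximum of $1$-Lipschitz functions. Moreover,
\begin{equation}
F_k=\max\{f(\h_k),f(-\h_k)\}=\frac{f(\h_k)+f(-\h_k)}2+\left|\frac{f(\h_k)-f(-\h_k)}2\right| .\label{eq:split}
\end{equation}
By symmetry, the first term has the same mean as $F_{k-1}$. The second is the absolute value of an odd $1$-Lipschitz function of $\h_k$. Hence (\ref{eq:odd}) gives $EF_k\leq EF_{k-1}+\sqrt{2/\pi}$. Sum over $k$ and divide by $\sqrt n$.
\end{proof}

The closest earlier idea we know is Schechtman's \cite{Sch}. He applies concentration to a conditional difference $f(\g)-f(-\g)$ in order to bound the increments of $\x\mapsto\|H\x\|$. He then passes to the supremum through majorizing measures, which loses a constant factor. On the cube, (\ref{eq:split}) replaces that step and keeps the constant. Changing one coordinate at a time is familiar from Lindeberg's method and from the proof of the contraction principle in \cite{LT}.

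The upper bound now follows in both forms.

\begin{lemma}
The bound (\ref{eq:A}) holds for all $m$ and $n$, and for every $\epsilon>0$,
\[
P\Big(\xi_p/\sqrt n\leq\sqrt\alpha+\sqrt{2/\pi}+\epsilon\Big)\geq1-e^{-\epsilon^2n/2}.
\]
\end{lemma}

\begin{proof}
Combine Lemma \ref{lem:release} with $\mu_m\leq\sqrt m$, and take $t=\epsilon\sqrt n$ in (\ref{eq:tail}).
\end{proof}

\subsection{Lower-bounding the positive form}

Let $A$ be an $m\times m$ matrix with i.i.d.\ standard normal entries, take $H,A,B$ independent, and put
\[
\ell_m=E\max_{\|\y\|_2=1}\frac{\y^TA\y}{\sqrt2}.
\]
The following inequality is Lemma 4 of \cite{Sto13}, where it is deduced from Slepian's lemma. We prove it directly.

\begin{lemma}\label{lem:cell}
For all $m$ and $n$, $\;E\xi_p\geq\ell_m+s_n$.
\end{lemma}

\begin{proof}
Regard $\omega=(H,A,B)$ as one standard normal vector, with the entrywise inner product. Let $U$ be a finite set of unit vectors in $\mathbb R^m$. For $i=(\x,\y)\in Q\times U$ and $0\leq\theta\leq\pi/2$, define
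\[
a_i(\theta)=\Big(\sin\theta\;\y\x^T,\ \frac{\cos\theta}{\sqrt2}\,\y\y^T,\ \frac{\cos\theta}{\sqrt2}\,\x\x^T\Big),
\qquad M(\theta)=\max_i\,\langle\omega,a_i(\theta)\rangle .
\]
The derivative $\dot a_i$ with respect to $\theta$ is a unit vector. For $j=(\x',\y')$,
\begin{equation}
\langle\dot a_i,a_j\rangle=-\tfrac12\sin\theta\cos\theta\,\big(\x^T\x'-\y^T\y'\big)^2\leq0,\label{eq:square}
\end{equation}
with equality when $j=i$.

Order the indices, and let $C_i(\theta)$ be the set of $\omega$ for which $i$ is the first maximizer. By (\ref{eq:square}), moving $\omega$ in the direction $\dot a_i$ leaves $\langle\omega,a_i\rangle$ unchanged and increases no $\langle\omega,a_j\rangle$. Such a move therefore never leaves $C_i(\theta)$.

The coordinate $g=\langle\omega,\dot a_i\rangle$ is standard normal and independent of the component of $\omega$ orthogonal to $\dot a_i$. With that component fixed, we have just shown that the indicator of $C_i(\theta)$ is nondecreasing in $g$. Pairing $g$ with $-g$ gives
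\begin{equation}
E\big(\langle\omega,\dot a_i\rangle\,{\bf 1}_{C_i(\theta)}\big)\geq0.\label{eq:half}
\end{equation}

For each $\omega$, the function $M$ is Lipschitz in $\theta$. If $\omega\in C_i(\theta)$, the nonnegative function $M-\langle\omega,a_i\rangle$ vanishes at $\theta$. So $\dot M(\theta)=\langle\omega,\dot a_i\rangle$ whenever $\theta$ is an interior point of differentiability. Since $|\dot M|\leq\|\omega\|_2$, Fubini's theorem and (\ref{eq:half}) give
\[
EM(\pi/2)-EM(0)=\int_0^{\pi/2}\sum_iE\big(\langle\omega,\dot a_i\rangle\,{\bf 1}_{C_i(\theta)}\big)\,d\theta\geq0 .
\]
Finally, $M(\pi/2)\leq\xi_p$, while $EM(0)$ increases to $\ell_m+s_n$ as $U$ increases to a dense subset of the sphere.
\end{proof}

The two endpoint processes and the square in (\ref{eq:square}) come from \cite{Sto13}; a similar bound for bipartite spin glasses appears in \cite{BGG}. The circular path is standard. Viewing such inequalities as statements about moving points is due to Sudakov \cite{Sud} and Alexander \cite{Ale}, and differentiating cell by cell is in the spirit of Csik\'os \cite{Csi}. The saving here is (\ref{eq:half}), which gives the sign of each cell's contribution without computing it.

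It remains to bound $\ell_m$ from below. The classical tridiagonal reduction \cite{Tro} does this in a few lines, as the next proof recalls.

\begin{lemma}
Fix $\alpha>0$. Then (\ref{eq:B}) holds, and for every $\epsilon>0$ and all sufficiently large $n$,
\[
P\Big(\xi_p/\sqrt n\geq\sqrt\alpha+\xi_{SK}-\epsilon\Big)\geq1-e^{-\epsilon^2n/8}.
\]
\end{lemma}

\begin{proof}
Let $J=(A+A^T)/\sqrt2$, so that $\ell_m=\frac12E\lambda_{\max}(J)$. The entries of $J$ on and below the diagonal are independent and centered, and those below it are standard normal. The law of $J$ is invariant under orthogonal conjugation.

Change the coordinates $2,\dots,m$ orthogonally so that the part of the first column below the diagonal becomes $(r,0,\dots,0)^T$ with $r\geq0$. Then $Er=\mu_{m-1}$. The lower right block is independent of the first column, so it keeps its law. Repeating the step within that block produces a tridiagonal matrix conjugate to $J$. Its diagonal entries have mean zero, and its $j$th off-diagonal entry has mean $\mu_{m-j}$.

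Testing this matrix on the unit vector whose first $k\leq m$ entries equal $1/\sqrt k$ gives
\[
\ell_m\geq\frac1k\sum_{j=1}^{k-1}\mu_{m-j}\geq\Big(1-\frac1k\Big)\sqrt{m-k},
\]
by (\ref{eq:mu}). With $k=\lfloor\sqrt m\rfloor$ we get $\liminf\ell_m/\sqrt m\geq1$, and Lemma \ref{lem:cell} yields (\ref{eq:B}). In particular, $E\xi_p/\sqrt n\geq\sqrt\alpha+\xi_{SK}-\epsilon/2$ for large $n$. Now take $t=\epsilon\sqrt n/2$ in (\ref{eq:tail}).
\end{proof}

\section{Negative Hopfield form}
\label{sec:neg}

In \cite{Sto13} the negative form is rewritten as a min-max problem and handled by Gordon's theorem. Here it needs only a change of sign in (\ref{eq:split}).

\subsection{Lower-bounding the negative form}

\begin{lemma}\label{lem:neg}
For all $m$ and $n$, $\;E\xi_n\geq\mu_m-\sqrt{2n/\pi}$.
\end{lemma}

\begin{proof}
Define $F_k$ by (\ref{eq:F}) with $\min$ in place of $\max$, so that $EF_0=\sqrt n\,\mu_m$ and $F_n=\sqrt n\,\xi_n$. Given the other columns, $F_{k-1}=f(\h_k)$ with $f$ again $1$-Lipschitz, and
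\[
F_k=\min\{f(\h_k),f(-\h_k)\}=\frac{f(\h_k)+f(-\h_k)}2-\left|\frac{f(\h_k)-f(-\h_k)}2\right| .
\]
By (\ref{eq:odd}), $EF_k\geq EF_{k-1}-\sqrt{2/\pi}$. Sum over $k$ and divide by $\sqrt n$.
\end{proof}

To match the lower order term of (\ref{eq:C}), we need the standard estimate
\begin{equation}
\mu_m\geq b_m:=\sqrt m-\frac1{4\sqrt m},\label{eq:chi}
\end{equation}
which \cite{Sto13} uses without proof. From $\mu_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$ we have $\mu_{m+2}/\mu_m=(m+1)/m$. This is less than $b_{m+2}/b_m$, because
\[
(4m+7)^2m^3-(4m-1)^2(m+1)^2(m+2)=4m^2+11m-2>0 .
\]
Thus $\mu_m/b_m$ decreases along $m,m+2,m+4,\dots$. Its limit is $1$ by (\ref{eq:mu}), which proves (\ref{eq:chi}).

\begin{lemma}
The bound (\ref{eq:C}) holds for all $m$ and $n$, and for every $\epsilon>0$,
\[
P\Big(\xi_n/\sqrt n\geq\sqrt\alpha-\frac1{4\sqrt{mn}}-\sqrt{2/\pi}-\epsilon\Big)\geq1-e^{-\epsilon^2n/2}.
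\]
In particular, for fixed $\alpha$ and any $c<\sqrt\alpha-\sqrt{2/\pi}$, we have $P(\xi_n\geq c\sqrt n)\to1$.
\end{lemma}

\begin{proof}
Combine Lemma \ref{lem:neg} with (\ref{eq:chi}), and take $t=\epsilon\sqrt n$ in (\ref{eq:tail}).
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have proved (\ref{eq:A})--(\ref{eq:C}) with the constants of \cite{Sto13}, together with their probabilistic counterparts and explicit exponential rates. The statements for $\xi_p^2$ and $\xi_n^2$ follow by squaring whenever the threshold is nonnegative.

The telescoping argument explains why $\sqrt{2/\pi}$ occurs with opposite signs in the two forms: it bounds the expected effect of releasing one spin, whether one maximizes or minimizes. The argument uses only the Lipschitz property of the norm, so it applies to any $1$-Lipschitz function of $H\x$. It does rely on the product structure of the cube, and it does not give the Chevet--Gordon inequalities for general sets.

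We have not revisited the algorithmic estimates of \cite{Sto13}, which are separate from its main bounds. Nor do we claim the extension to $\pm1$ patterns suggested in its closing remarks. For such patterns, aligning $\x$ with one row gives $\xi_p\geq\sqrt n$, so (\ref{eq:A}) fails for small $\alpha$; see also \cite[Proposition 1.6]{Ali}.

\end{document}
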